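# The Replay Buffer Cannot Be Compressed: Tight Memory Bounds for Reinforcement Learning with General Function Approximation and for Noisy Parity

Claude

*Autonomous unpublished manuscript*

## Abstract

Online sub-sampling lets a reinforcement learning (RL) algorithm with general function approximation (FA) explore for $K$ episodes using a buffer of only $\operatorname{poly}\log(K)$ points. Its value regressions, however, still read every past transition. We prove that no algorithm can avoid this storage cost. We construct a function class that satisfies value closedness and has logarithmic eluder dimension and log-covering number. On this class, every agent that keeps $M$ bits between episodes has regret $\Omega(K/\sqrt M)$. The bound is tight up to factors polynomial in the horizon and in the complexity of the class. In particular, $\widetilde O(\sqrt K)$ regret requires $\widetilde\Omega(K)$ memory, even with unlimited computation.

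The main ingredient is a new memory–sample lower bound. Learning an $n$-bit parity from labels that are correct with probability $(1+\varepsilon)/2$ requires either $\Omega(n^2/\varepsilon^2)$ bits of memory or $2^{\Omega(n)}$ samples. This is optimal. It improves the $\Omega(n^2/\varepsilon)$ bound of Garg, Kothari, Liu and Raz (2021) and proves their conjecture. The same improvement holds for every learning problem defined by an extractor matrix.

## 1 Introduction

RL with FA usually relies on stored experience. Deep Q-learning trains on a large replay buffer (Mnih et al., 2015), and least-squares value iteration refits its value functions to the whole history. For linear MDPs this storage is unnecessary: Zanette and Wainwright (2022) obtain $\sqrt K$ regret without keeping past transitions.

For general function classes, Wang et al. (2020) and Jin et al. (2021) obtain regret $\widetilde O(\operatorname{poly}(dH)\sqrt K)$. Here $H$ is the horizon and $d$ bounds the eluder dimension and the log-covering numbers. Kong et al. (2021) made these algorithms much cheaper by online sub-sampling. They show that $\widetilde O(d^2)$ points per step suffice to compute bonuses and to decide when to update the policy. Each update still solves regression problems on the full dataset, so the memory grows linearly in $K$. This leaves a basic question:

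*Can a small summary replace the history altogether, so that RL with general FA attains $\sqrt K$ regret with sublinear memory?*

We show that it cannot. The summary may be a sub-sample, a sketch, a set of model parameters or any other string of bits. Up to $\operatorname{poly}(dH)$ factors, the best use of a memory budget is to fill it with raw transitions and then stop learning.

The proof requires a sharp memory bound for noisy learning. An advantage of size $\varepsilon$ becomes visible after about $1/\varepsilon^2$ observations, and we must show that all of them have to be held at once. The best bound we know of, due to Garg et al. (2021), scales as $1/\varepsilon$. Those authors conjectured that $1/\varepsilon^2$ is the right dependence. We prove this with a sub-sampling procedure that is used only in the analysis and runs backward in time.

Our contributions are as follows.

- **An optimal memory–sample bound.** Noisy parity requires $\Omega(n^2/\varepsilon^2)$ memory or exponentially many samples (Theorem 2). The result extends to all extractor matrices, and to predicting and distinguishing as well as learning (Theorem 1).
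- **The memory–regret trade-off for RL with general FA.** Under value closedness, the minimax regret with $M$ bits is $K/\sqrt{\min\{M,K\}}$, up to $\operatorname{poly}(dH)$ and logarithmic factors (Theorems 3 and 4).
- **Other settings.** We derive memory bounds for reward-free RL, Markov games, online regression oracles and classes of large statistical query dimension.

### 1.1 Closely Related Work

**Efficient RL with FA.** Qiao et al. (2023) and Zhao et al. (2023) extend or sharpen the switching guarantees of Kong et al. (2021), and their algorithms also retain the full dataset. John et al. (2024) study space reduction for linear MDPs. Fan (2026) obtains polynomial running time under linear Bellman completeness with bounded coefficients. Our lower bound is information-theoretic, so no optimization oracle can circumvent it.

**Memory–Sample Trade-offs.** Raz (2016) proved that noiseless parity learning with fewer than $n^2/25$ bits needs $2^{\Omega(n)}$ samples. Raz (2017) and Garg et al. (2018) extended this to general matrices, obtaining memory $\Omega(\kappa\ell)$ for extractors with parameters $(\kappa,\ell)$. For noisy labels, Garg et al. (2021) obtained $\Omega(\kappa\ell/\varepsilon)$.

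We borrow two ideas from this line of work. One is to truncate the posterior. The other is to charge $\Omega(\kappa)$ bits for each sample that correlates with a test function. Viewing the memory as fixing a few samples is also reminiscent of presampling in cryptography (Unruh, 2007). The new ingredient is a test function that changes backward in time through a random half of the correlated samples.

## 2 Preliminaries

### 2.1 Episodic Markov Decision Process

An MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$, kernels $P_h$, deterministic rewards $r_h\in[0,1]$ and a fixed initial state $s_1$. In episode $k$ the agent plays a policy $\pi^k$, and

$$\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

We write $T=KH$.

An **$M$-bit agent** carries a string $v_k\in\{0,1\}^M$ from episode $k$ to episode $k+1$, with $v_0$ fixed. It has free access to a random string $\omega$ that is independent of the MDP. The policy $\pi^k$ is any function of $(k,v_{k-1},\omega)$. The new memory $v_k$ is any function of these and the $k$-th trajectory. We do not charge for computation or for workspace within an episode.

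### 2.2 Function Class

The agent knows a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,H+1]$.

**Assumption 1 (Value Closedness).** For all $h$ and all $V:\mathcal S\to[0,H]$, we have $r_h+P_hV\in\mathcal F$.

This implies Bellman completeness and realizability, so our lower bound also holds under those weaker assumptions.

**Definition 1 (Eluder Dimension; Russo and Van Roy, 2013).** A pair $y\in\mathcal S\times\mathcal A$ is $\alpha$-independent of $y_1,\dots,y_j$ if some $f,f'\in\mathcal F$ satisfy

$$\sum_{i\le j}(f-f')(y_i)^2\le\alpha^2<(f-f')(y)^2.$$

The dimension $\dim_E(\mathcal F,\alpha)$ is the greatest length of a sequence in which, for some $\alpha'\ge\alpha$, each element is $\alpha'$-independent of the earlier ones.

Let $\mathcal N(\mathcal F,\alpha)$ be the sup-norm covering number, and set

$$d=\max\{\dim_E(\mathcal F,1/T),\ \log\mathcal N(\mathcal F,T^{-3}),\ \log|\mathcal S\times\mathcal A|\}.$$

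## 3 Lower Bound Framework

### 3.1 Noisy Streams

Let $X$ be a finite set of secrets. For functions on $X$ write $\langle\varphi,\varphi'\rangle=|X|^{-1}\sum_x\varphi(x)\varphi'(x)$. For $B\subseteq X$ write $\operatorname{dens}(B)=|B|/|X|$.

Let $\mu$ be a distribution on a finite set of samples. Each sample $z$ has a function $g_z:X\to[-1,1]$, and $\mathbb E_{z\sim\mu}\,g_z(x)=0$ for every $x$. For $\varepsilon\in(0,1]$, define

$$\mu_x(z)=\mu(z)\big(1+\varepsilon g_z(x)\big).$$

In the **planted stream**, $x$ is uniform and $z_1,\dots,z_N$ are i.i.d. from $\mu_x$. In the **null stream**, they are i.i.d. from $\mu$. An $M$-bit streaming algorithm updates a state $v_t\in\{0,1\}^M$ as a function of $(t,v_{t-1},z_t,\omega)$.

**Definition 2 (Extractor).** Let $\kappa,\rho>0$ and $0<\ell\le\log_2|X|$. We call $g$ a $(\kappa,\ell,\rho)$-extractor if every $\varphi:X\to[0,1]$ with $\langle\varphi,1\rangle\ge2^{-\ell}$ satisfies

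$$\mu\big\{z:\ |\langle\varphi,g_z\rangle|>2^{-\rho}\langle\varphi,1\rangle\big\}\le2^{-\kappa}.$$

For a sign matrix $G$, take $z=(u,b)$ uniform with $b\in\{\pm1\}$, and let $g_z(x)=b\,G(u,x)$. Under $\mu_x$, the label $b$ equals $G(u,x)$ with probability $(1+\varepsilon)/2$. The $L_2$-extractor condition of Garg et al. (2018) asks for the above tail bound whenever $\varphi\ge0$ and $\|\varphi\|_2\le2^\ell\|\varphi\|_1$. It therefore implies Definition 2.

**Noisy parity** is the case $X=\mathbb F_2^n$ and $G(u,x)=\chi_x(u):=(-1)^{u\cdot x}$. Parseval's identity gives

$$\mathbb E_z\langle\varphi,g_z\rangle^2=2^{-n}\langle\varphi,\varphi\rangle\le2^{-n}\langle\varphi,1\rangle.$$

By Markov's inequality, the probability in Definition 2 is at most $2^{2\rho+\ell-n}$. Hence parity is an $(n/4,n/4,n/4)$-extractor.

### 3.2 Backward Sub-Sampling Procedure

Fix $\omega$ and run the algorithm on the null stream. Write $\mathbb E_0$ for expectation under this stream, $g_t=g_{z_t}$, and $W=2^{\ell/10}$. Set $\widetilde L_0=L_0=1$ and

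$$\widetilde L_t=\mathbb E_0\big[L_{t-1}(1+\varepsilon g_t)\mid v_t\big],\qquad L_t=\widetilde L_t\cdot\mathbb I\{\widetilde L_t\le W^2\}.\tag{1}$$

Both are nonnegative functions on $X$ determined by $v_t$. Without the truncation, $L_t(x)$ would be the likelihood ratio of the memory state under the secret $x$. Our goal is to show that the truncation removes little mass.

To bound the mass removed at time $\tau$, we start from the indicator of the truncated secrets and move this test function back to time $0$.

---

**Algorithm 1** Backward-Sample($\tau$)

Set $\varphi_\tau=\mathbb I\{\widetilde L_\tau>W^2\}$ and $R=\emptyset$. For $t=\tau,\tau-1,\dots,1$:

1. Call step $t$ **relevant** if
$$|\langle\varphi_tL_{t-1},g_t\rangle|>2^{-\rho}\langle\varphi_t,L_{t-1}\rangle+W^{-7}.\tag{2}$$
2. If $t$ is relevant, toss a fresh fair coin. On heads, add $t$ to $R$.
3. Set $\varphi'_t=\varphi_t\,(1+2\varepsilon g_t)$ if $t\in R$, and $\varphi_t'=\varphi_t$ otherwise.
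4. Set $\varphi_{t-1}=\varphi'_t\cdot\mathbb I\{\varphi'_t\le W\}$.

---

### 3.3 Theoretical Guarantee

**Theorem 1.** *Let $g$ be a $(\kappa,\ell,\rho)$-extractor and let $\gamma=\min\{\kappa,\ell,\rho\}$. Suppose*

$$\varepsilon\le2^{-13},\qquad M\le2^{-27}\,\frac{\kappa\ell}{\varepsilon^2},\qquad 2\le N\le2^{\gamma/200}.$$

*Run any $M$-bit algorithm on the planted stream. Then the following hold for every $0\le t\le N$.*

*(a) Any estimate $\hat x(v_t,\omega)$ equals $x$ with probability at most $2\cdot2^{-\ell/12}$.*

*(b) If $z\sim\mu$ is an independent sample and $\psi$ takes values in $[-1,1]$, then*

$$\big|\mathbb E[\psi(v_t,z,\omega)\,g_z(x)]\big|\le4\cdot2^{-\gamma/12}.$$

*(c) The law of $v_N$ is within total variation distance $4N2^{-\gamma/12}$ of its law under the null stream.*

For parity, the conditions on $M$ and $N$ read

$$M\le2^{-31}n^2/\varepsilon^2,\qquad 2\le N\le2^{n/800}.\tag{3}$$

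**Theorem 2.** *For every $\varepsilon\in(0,1]$, any streaming algorithm that learns an $n$-bit noisy parity with probability at least $1/2$ uses $\Omega(n^2/\varepsilon^2)$ bits of memory or $2^{\Omega(n)}$ samples. The implied constants are absolute.*

*Proof.* For $\varepsilon\le2^{-13}$, apply Theorem 1(a). For larger $\varepsilon$ the claimed memory bound is $\Omega(n^2)$. This follows from the theorem of Raz (2016) quoted in Section 1.1, because a learner can add noise to clean labels. ∎

The memory bound is optimal. By Hoeffding's inequality and a union bound, $O(n/\varepsilon^2)$ samples identify $x$, and they occupy $O(n^2/\varepsilon^2)$ bits.

**Proof sketch of Theorem 1.** Irrelevant steps barely change the correlation between the test function and the likelihood. At a relevant step, the coin moves the factor $1+\varepsilon g_t$ into the test function without bias. So it suffices to show that the test function rarely reaches its cap $W$.

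There are only $O(\ell+M/\kappa)$ relevant steps. A direct count would be circular, since relevance depends on earlier samples through $L_{t-1}$ and on later samples through $\varphi_t$. The coins remove the circularity. Once we fix a final state and condition on the samples in $R$, every other step is relevant with probability at most $2^{-\kappa}$. About half of the relevant steps lie outside $R$.

Finally, $\sum_{t\in R}g_t(x)=O(\sqrt{\ell|R|})$ for almost all $x$, however $R$ is chosen. The logarithm of the test function therefore stays below $O(\varepsilon\sqrt{\ell|R|})$, which is less than $\ln W$. This square-root cancellation is the source of the factor $1/\varepsilon^2$. The full proof is in Appendix A.1.

## 4 Memory and Regret under Value Closedness

### 4.1 Instance Design

Let $\mathcal S=\mathbb F_2^n\cup\{s_1,s_+,s_-\}$ and $\mathcal A=\{\pm1\}$. The MDP $\mathcal M_{x,\varepsilon}$ has the same dynamics at every step.

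- From $s_1$, either action leads to a uniform $u\in\mathbb F_2^n$.
- From $u$, action $a$ leads to $s_+$ with probability $(1+\varepsilon a\chi_x(u))/2$, and otherwise to $s_-$.
- The states $s_+$ and $s_-$ are absorbing. The reward is $1$ at $s_+$ and $0$ elsewhere.

A policy $\pi$ whose mean action at $u$ in step 2 is $\psi(u)$ satisfies

$$V_1^*(s_1)-V_1^\pi(s_1)=\tfrac12(H-2)\,\varepsilon\,\big(1-\mathbb E_u[\psi(u)\chi_x(u)]\big).\tag{4}$$

A function in our class $\mathcal F_n$ is specified by $x\in\mathbb F_2^n$ and five numbers in $[0,H+1]$. Three are its values at $s_1,s_+,s_-$, where it ignores the action. The other two are its values on the pairs $(u,a)$ with $a\chi_x(u)=+1$ and with $a\chi_x(u)=-1$.

**Lemma 1.** *Every $\mathcal M_{x,\varepsilon}$ satisfies Assumption 1 with $\mathcal F_n$. For every $\alpha>0$,*

$$\dim_E(\mathcal F_n,\alpha)\le3n+9,\qquad\log_2\mathcal N(\mathcal F_n,\alpha)\le n+5\log_2\big(1+(H+1)/\alpha\big).$$

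*In particular, $d=O(n+\log T)$.*

### 4.2 Theoretical Guarantee

**Theorem 3.** *Let $K\ge2$, $H\ge3$, $M\ge1$ and $n\ge800\log_2K$. Put $M'=\min\{M,(n+1)K\}$. For every $M$-bit agent, there is an MDP satisfying Assumption 1 with $\mathcal F_n$ on which*

$$\mathbb E[\operatorname{Regret}(K)]\ge2^{-20}\,HK\min\Big\{1,\frac n{\sqrt{M'}}\Big\}.$$

Take $n=\lceil800\log_2K\rceil$ and constant $H$. The MDP then has $\operatorname{poly}(K)$ states and $d=O(\log K)$, so the algorithm of Kong et al. (2021) has regret $\widetilde O(\sqrt K)$. By Theorem 3, any agent with this regret uses $\widetilde\Omega(K)$ bits. An agent with $\operatorname{poly}(d,H,\log K)$ bits has regret at least $K/\operatorname{poly}\log K$.

The matching upper bound is a direct consequence of their result.

**Theorem 4.** *Suppose Assumption 1 holds and a triple $(s,a,r)$ can be stored in $O(d)$ bits. For every $M\ge1$, there is an $M$-bit agent with*

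$$\mathbb E[\operatorname{Regret}(K)]=\widetilde O\Big(d^2H^2\sqrt K+(dH)^{5/2}\frac K{\sqrt M}\Big).$$

Lemma 1 and Theorems 3 and 4 are proved in Appendices A.2–A.4.

## 5 Application to Other Settings

### 5.1 Reward-Free and Multi-Agent RL

**Corollary 1.** *Let $n\ge800$, $H\ge3$ and $0<\alpha\le2^{-16}(H-2)$. Suppose an $M$-bit agent runs for at most $2^{n/800}$ episodes and then computes a policy from its memory. If this policy is $\alpha$-optimal with probability at least $2/3$ on every $\mathcal M_{x,\varepsilon}$, then $M>2^{-37}n^2(H-2)^2/\alpha^2$.*

*Proof.* Take $\varepsilon=8\alpha/(H-2)$ and suppose the bound on $M$ fails. Then (3) holds. Simulate the agent as in Appendix A.3. By Theorem 1(b) and (4), its expected suboptimality exceeds $3.9\alpha$. But no policy is more than $8\alpha$-suboptimal, so the assumed guarantee bounds this expectation by $\alpha+8\alpha/3<3.9\alpha$. ∎

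The reward in our instances is fixed and known, so Corollary 1 applies to reward-free exploration. An MDP is a zero-sum Markov game in which the opponent has one action, so Theorem 3 also applies to Nash regret.

### 5.2 Online Regression Oracles

Reductions such as that of Foster and Rakhlin (2020) assume an online learner with small square-loss regret. For a class of $2^n$ bounded functions, exponential weights achieves regret $O(n)$.

**Corollary 2.** *Let $2\le K\le2^{n/800}$ and $\varepsilon=2^{-16}\min\{1,n/\sqrt M\}$. On $K$ noisy parity samples, every $M$-bit online learner has expected square-loss regret at least $K\varepsilon^2/2$ against the class $\{\varepsilon\chi_x\}$.*

*Proof.* The expected excess loss of a prediction $\hat y$ is $\mathbb E(\hat y-\varepsilon\chi_x(u))^2$. Clipping $\hat y$ to $[-\varepsilon,\varepsilon]$ can only reduce it. Theorem 1(b) then bounds it below by $\varepsilon^2(1-8\cdot2^{-n/48})\ge\varepsilon^2/2$. ∎

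### 5.3 Classes of Large Statistical Query Dimension

**Corollary 3.** *Let $f_1,\dots,f_D$ be $\pm1$-valued functions whose pairwise correlations have absolute value at most $1/D$. For $\varepsilon\le2^{-13}$, learning them from labels that are correct with probability $(1+\varepsilon)/2$ requires $\Omega(\log^2D/\varepsilon^2)$ bits or $D^{\Omega(1)}$ samples.*

*Proof.* With $g_{(u,b)}(x)=bf_x(u)$, we have $\mathbb E_z\langle\varphi,g_z\rangle^2\le2\langle\varphi,1\rangle/D$ for $0\le\varphi\le1$. As in Section 3.1, $g$ is an extractor with $\kappa=\ell=\rho=\frac14\log_2(D/2)$. Apply Theorem 1(a). ∎

## 6 Discussions

### 6.1 Practical Impacts

A replay buffer records both where the agent has been and what it observed there. Kong et al. (2021) show that the first record can be compressed to polylogarithmic size. Theorem 3 shows that the second cannot, under the same assumptions. Any $\sqrt K$ regret guarantee for small-buffer or buffer-free RL must therefore use more structure than bounded eluder dimension and covering numbers. Linearity is one such structure.

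### 6.2 Limitations and Future Works

Theorems 3 and 4 differ by a polynomial in $d$ and $H$, and we have not optimized constants. Our hard class is algebraic, so the bound does not say that a given practical architecture needs a large buffer. The hardness also relies on states being drawn afresh. With resets, an agent could denoise a state by repeating it and then solve a linear system. Finally, Theorem 1 concerns a single pass over the samples, and we leave its extension to several passes open.

## Appendix A Omitted Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Analysis and Propositions

It suffices to prove the theorem for each fixed $\omega$. Until Section A.1.5, all probabilities refer to the null stream and the coins of Algorithm 1.

The hypotheses give $\gamma\ge200$, $W\ge N^{20}$ and $2^{-\kappa},2^{-\rho}\le N^{-200}$. Put $m=\lfloor2^{-24}\ell/\varepsilon^2\rfloor$. Then

$$m\ge2^{-25}\ell/\varepsilon^2\ge2\ell,\qquad M\le\kappa m/4.\tag{5}$$

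For every fixed $\varphi:X\to[0,W^3]$,

$$\mu\big\{z:\ |\langle\varphi,g_z\rangle|>2^{-\rho}\langle\varphi,1\rangle+W^{-7}\big\}\le2^{-\kappa}.\tag{6}$$

Indeed, if $\langle\varphi,1\rangle\ge W^{-7}=W^32^{-\ell}$, apply Definition 2 to $\varphi/W^3$. Otherwise the event is empty.

**Proposition 1.** *For each $\tau\le N$, Algorithm 1 has at least $4m$ relevant steps with probability at most $2\cdot2^{-\ell}$.*

For nonempty $B\subseteq X$, let $g_z(B)$ denote the average of $g_z$ over $B$.

**Proposition 2.** *With probability at least $1-2^{-\ell}$, every $B\subseteq X$ with $\operatorname{dens}(B)\ge2^{-\ell}$ and every $R\subseteq[N]$ satisfy*

$$\sum_{t\in R}|g_t(B)|\le60\sqrt{\ell|R|}.$$

**Proposition 3.** *For every $t\le N$, we have $1-2^{-\ell/12}\le\mathbb E_0\langle L_t,1\rangle\le1$.*

#### A.1.2 Proof of Proposition 1

Fix a possible value $v$ of $v_\tau$ and a set $Q\subseteq[\tau]$. Let $\varphi_\tau^{v,Q}$ be the indicator $\mathbb I\{\widetilde L_\tau>W^2\}$ that corresponds to $v$. Define $\varphi_t^{v,Q}$ for $t<\tau$ by lines 3 and 4 of Algorithm 1, with $Q$ in place of $R$. These functions take values in $[0,W]$ and depend only on $v$, $Q$ and $(z_j)_{j\in Q}$.

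Call $t\in[\tau]\setminus Q$ a *witness* for $(v,Q)$ if (2) holds with $\varphi_t^{v,Q}$ in place of $\varphi_t$. Here $L_{t-1}$ comes from the actual run, and we do not condition on $v_\tau=v$.

Reveal $(z_j)_{j\in Q}$ first, and then the other samples in increasing order of time. Just before $z_t$ is revealed, for $t\notin Q$, the function $\varphi_t^{v,Q}L_{t-1}$ is known and lies in $[0,W^3]$. It is also known which earlier times are witnesses. The sample $z_t$ still has law $\mu$. By (6), any $m$ specified times outside $Q$ are all witnesses with probability at most $2^{-\kappa m}$.

There are at most $2^M$ choices of $v$, at most $(N+1)^{3m}\le N^{6m}$ sets $Q$ with $|Q|\le3m$, and at most $N^m$ choices of $m$ times. Using (5),

$$\Pr\big[\text{some }(v,Q)\text{ with }|Q|\le3m\text{ has }m\text{ witnesses}\big]\le2^MN^{7m}2^{-\kappa m}\le2^{-\kappa m/2}\le2^{-\ell}.\tag{7}$$

Now consider Algorithm 1 itself. The relevance of a step is decided before its coin is tossed. We may therefore read the coins in order from one infinite sequence of independent fair coins. By Hoeffding's inequality, the first $4m$ coins contain more than $3m$ heads with probability at most $e^{-m/2}\le2^{-\ell}$.

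Suppose this does not happen and there are at least $4m$ relevant steps. Among the first $4m$ relevant steps met by the procedure, let $Q$ be those with heads, and let $t_0$ be the last one met. Then $|Q|\le3m$, and $\varphi_t=\varphi_t^{v_\tau,Q}$ for all $t\ge t_0$. At least $m$ of these steps have tails, and each is a witness for $(v_\tau,Q)$. So the event in (7) occurs. Adding the two probabilities proves the proposition. ∎

#### A.1.3 Proof of Proposition 2

The statement is an analogue of Chang's lemma (Chang, 2002). We prove it by replacing $B$ with a random tuple of its elements, as in Maurey's empirical method.

Fix a power of two $\beta\in[1/N,1]$. There are at most $N$ such values. Put $q=\lceil256\ln N/\beta^2\rceil$. For $\mathbf x\in X^q$, let $g_z(\mathbf x)=\frac1q\sum_ig_z(x_i)$.

Say that $z$ *detects* $\mathbf x$ if $|g_z(\mathbf x)|>\beta/2$. Call $\mathbf x$ *tame* if a sample from $\mu$ detects it with probability at most $N^{-2}$. Let $C(\mathbf x)$ be the number of $t\le N$ for which $z_t$ detects $\mathbf x$.

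For tame $\mathbf x$, independence gives $\mathbb E_0N^{C(\mathbf x)}\le(1+1/N)^N\le e$. Apply Markov's inequality and a union bound over $\beta$. With probability at least $1-2^{-\ell}$, every $\beta$ satisfies

$$|X|^{-q}\sum_{\mathbf x\text{ tame}}N^{C(\mathbf x)}\le eN2^\ell.\tag{8}$$

Fix samples satisfying (8) and a set $B$ of density at least $2^{-\ell}$. Let $J$ be the number of $t$ with $|g_t(B)|\ge\beta$. Draw $\mathbf x$ uniformly from $B^q$. For each $z$, Hoeffding's inequality gives

$$\Pr_{\mathbf x}\big[|g_z(\mathbf x)-g_z(B)|>\beta/4\big]\le2e^{-q\beta^2/32}\le2N^{-8}.$$

This has two consequences.

- By Definition 2, $|g_z(B)|\le2^{-\rho}\le\beta/4$ outside a set of $\mu$-measure at most $2^{-\kappa}$. So the detection probability of $\mathbf x$ has mean at most $3N^{-8}$. Hence $\mathbf x$ is tame except with probability $3N^{-6}$.
- All $J$ samples with $|g_t(B)|\ge\beta$ detect $\mathbf x$, except with probability $2N^{-7}$.

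Thus at least half of the tuples in $B^q$ are tame and have $C(\mathbf x)\ge J$. Inequality (8) now gives

$$\tfrac12\,2^{-\ell q}N^J\le eN2^\ell.$$

Take logarithms and use $q\le178\log_2N/\beta^2+1$ and $\log_2N\ge1$. We get

$$J\le178\ell/\beta^2+2\ell+4\le200\ell/\beta^2.$$

Let $y_i$ be the $i$-th largest of the numbers $|g_t(B)|$. If $y_i\ge2/N$, take $\beta$ to be the largest power of two not exceeding $y_i$. Then $i\le J\le800\ell/y_i^2$. Otherwise $y_i<2/N\le2/\sqrt i$. In both cases $y_i\le\sqrt{800\ell/i}$. Summing over $i\le|R|$ gives at most $2\sqrt{800\ell|R|}\le60\sqrt{\ell|R|}$. ∎

#### A.1.4 Proof of Proposition 3

Since $g_t$ has mean zero and is independent of $L_{t-1}$, equation (1) gives

$$\mathbb E_0\langle\widetilde L_t,1\rangle=\mathbb E_0\langle L_{t-1},1\rangle.$$

So the mass $\mathbb E_0\langle L_t,1\rangle$ starts at $1$ and never increases.

Fix $\tau$, run Algorithm 1, and put $Y_t=\mathbb E_0\langle\varphi_t,\widetilde L_t\rangle$. The mass lost at time $\tau$ is exactly $Y_\tau$. We will show that $Y_\tau\le3/W$.

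**Step 1: one backward step.** By backward induction, $\varphi_t$ is a function of $v_t$ and of the samples and coins at times after $t$. Given $v_t$, it is therefore independent of $(v_{t-1},z_t)$. By (1),

$$Y_t=\mathbb E_0\langle\varphi_t,\ L_{t-1}(1+\varepsilon g_t)\rangle.$$

If $t$ is relevant, the average of $\varphi'_t$ over its coin is $\varphi_t(1+\varepsilon g_t)$. If $t$ is not relevant, then $\varphi_t'=\varphi_t$ and (2) fails. Since $\varphi'_t$ and $L_{t-1}$ are nonnegative, the two cases give

$$Y_t\le(1+2^{-\rho})\,\mathbb E_0\langle\varphi'_t,L_{t-1}\rangle+W^{-7}.$$

Let $D_t=\{x:\varphi'_t(x)>W\}$. We have $\varphi_t'\le2W$ and $L_{t-1}\le\min\{W^2,\widetilde L_{t-1}\}$. Hence

$$\mathbb E_0\langle\varphi'_t,L_{t-1}\rangle\le Y_{t-1}+2W^3\,\mathbb E_0\operatorname{dens}(D_t).$$

The sets $D_t$ are disjoint, because a test value that is set to zero stays zero. Let $D$ be their union. Since $(1+2^{-\rho})^N\le2$, iterating gives

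$$Y_\tau\le2\big(Y_0+2W^3\,\mathbb E_0\operatorname{dens}(D)+NW^{-7}\big).\tag{9}$$

**Step 2: the initial term.** The function $\varphi_0$ is at most $W$ and vanishes wherever $\varphi_\tau$ does. So $\varphi_0\le W\varphi_\tau\le\widetilde L_\tau/W$. Since $\widetilde L_0=1$, this gives $Y_0\le1/W$.

**Step 3: the cap is rarely reached.** With probability at least $1-3\cdot2^{-\ell}$, we have $|R|\le4m$ and the conclusion of Proposition 2 holds. Assume both.

If $x\in D_j$, then $\prod_{t\in R,\,t\ge j}(1+2\varepsilon g_t(x))>W$. Since $1+y\le e^y$, the secret $x$ lies in

$$B_j=\Big\{x:\sum_{t\in R,\ t\ge j}g_t(x)>\frac{\ln W}{2\varepsilon}\Big\}.$$

Suppose $\operatorname{dens}(B_j)\ge2^{-\ell}$. Averaging over $B_j$ and applying Proposition 2 would give

$$\frac{\ln2}{20}\cdot\frac\ell\varepsilon=\frac{\ln W}{2\varepsilon}<\sum_{t\in R}|g_t(B_j)|\le120\sqrt{\ell m}\le\frac{120}{4096}\cdot\frac\ell\varepsilon.$$

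This is false, since $\ln2/20>0.034$ and $120/4096<0.030$. So every $B_j$ has density below $2^{-\ell}$, and $\operatorname{dens}(D)\le N2^{-\ell}$.

Including the failure event, we obtain

$$\mathbb E_0\operatorname{dens}(D)\le(N+3)2^{-\ell}\le W^{-9}.$$

**Conclusion.** Substituting into (9) gives $Y_\tau\le2(W^{-1}+3W^{-6})\le3/W$. The total mass lost over all $\tau\le N$ is at most

$$3N/W\le N^3/W\le2^{-17\ell/200}\le2^{-\ell/12}.\qquad∎$$

#### A.1.5 Completing the Proof

Let $\Pr_x$ denote probability under i.i.d. samples from $\mu_x$, and $\Pr_0$ probability under the null stream. Write $L_{t,v}$ for the function $L_t$ when $v_t=v$. Induction on $t$ in (1) gives

$$\Pr\nolimits_0[v_t=v]\,L_{t,v}(x)\le\Pr\nolimits_x[v_t=v].$$

So the planted law of $(x,v_t)$ dominates the measure $|X|^{-1}\Pr_0[v_t=v]L_{t,v}(x)$. By Proposition 3, this measure has mass at least $1-2^{-\ell/12}$. Every $\Psi$ with values in $[-1,1]$ therefore satisfies

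$$\big|\mathbb E\,\Psi(x,v_t)-\mathbb E_0\langle L_t,\Psi(\cdot,v_t)\rangle\big|\le2^{-\ell/12}.\tag{10}$$

**(a)** Take $\Psi(x,v)=\mathbb I\{\hat x(v)=x\}$. The second term in (10) is at most $W^2/|X|\le2^{-4\ell/5}$.

**(b)** Take $\Psi(x,v)=\mathbb E_{z\sim\mu}[\psi(v,z)g_z(x)]$. By (6),

$$|\langle L_t,\Psi(\cdot,v_t)\rangle|\le\mathbb E_z|\langle L_t,g_z\rangle|\le(2^{-\rho}+2^{-\kappa})\langle L_t,1\rangle+W^{-7}.$$

Combining this with (10) gives the bound $2^{-\ell/12}+2^{-\rho}+2^{-\kappa}+W^{-7}\le4\cdot2^{-\gamma/12}$.

**(c)** Fix a set $E$ of final states. In hybrid $t$, the first $t$ samples are planted and the rest are null. Let $\psi(v,z)$ be the probability of ending in $E$ from $v_{t-1}=v$ and $z_t=z$ when later samples are null. The probabilities of $E$ in hybrids $t$ and $t-1$ differ by $\varepsilon\,\mathbb E[\psi(v_{t-1},z)g_z(x)]$. Apply (b) and sum over $t$. ∎

### A.2 Proof of Lemma 1

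For $V:\mathcal S\to[0,H]$, the function $r_h+P_hV$ takes values in $[0,H+1]$. It ignores the action at $s_1,s_+,s_-$, and at $(u,a)$ it depends only on $a\chi_x(u)$. So it lies in $\mathcal F_n$. Rounding the five parameters down to multiples of $\alpha$ gives the covering bound.

Now take a sequence in which each element is $\alpha'$-independent of its predecessors. Each of $s_1,s_+,s_-$ occurs in it at most once. Encode any other pair $(u,a)$ as $y=(u,(1-a)/2)\in\mathbb F_2^{n+1}$. On these pairs, a difference of two functions in $\mathcal F_n$ has the form

$$c_0+c_1(-1)^{\lambda(y)}+c_2(-1)^{\lambda'(y)},$$

where $\lambda,\lambda'$ are linear forms. The two forms split $\mathbb F_2^{n+1}$ into four cells, some possibly empty. The corresponding values of the difference satisfy $e_{00}+e_{11}=e_{01}+e_{10}$.

Consider an element $y$ of the sequence and a difference that certifies its independence. The cell of $y$ contains no predecessor. By Cauchy–Schwarz, the squared value on this cell is at most three times the sum of the other three squared values. If each other cell held at least three predecessors, this would contradict independence. So some other cell holds at most two.

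The union of that cell and the cell of $y$ is a level set of $\lambda$, $\lambda'$ or $\lambda+\lambda'$. Hence there is a linear form $\nu$ such that at most two predecessors $y'$ have $\nu(y')=\nu(y)$.

Distribute the elements in order among three buckets. When $y$ arrives, some bucket contains neither exceptional predecessor. On that bucket $\nu$ equals $\nu(y)+1$, so $y$ lies outside its affine span. Put $y$ there. Each bucket stays affinely independent and so has at most $n+2$ elements. The sequence therefore has length at most $3(n+2)+3$. ∎

### A.3 Proof of Theorem 3

Set $\varepsilon=2^{-16}\min\{1,n/\sqrt{M'}\}$ and draw $x$ uniformly.

One noisy parity sample $(u,b)$ simulates one episode of $\mathcal M_{x,\varepsilon}$. Show the agent the state $u$ at step 2 and receive its action $a$. Then move to $s_+$ if $a=b$, and to $s_-$ otherwise. The probability of reaching $s_+$ is $(1+\varepsilon a\chi_x(u))/2$, as required.

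The agent thus becomes an $M$-bit streaming algorithm with $N=K$. If $M>(n+1)K$, we instead store all samples and recompute the agent's memory from them. Either way $M'$ bits suffice, and (3) holds with $M'$ in place of $M$.

The action at $u$ in episode $k$ is a function $\psi_k(v_{k-1},u,\omega)$. Apply Theorem 1(b) to $\psi(v,(u,b),\omega)=b\,\psi_k(v,u,\omega)$. This gives

$$\mathbb E\big[\psi_k(v_{k-1},u,\omega)\,\chi_x(u)\big]\le4\cdot2^{-n/48}\le\tfrac12.$$

By (4), each episode has expected regret at least $(H-2)\varepsilon/4\ge H\varepsilon/12$. Sum over episodes, and fix an $x$ for which the expected regret is at least its average. ∎

### A.4 Proof of Theorem 4

We use Theorem 2 of Kong et al. (2021) with failure probability $1/T$. Under Assumption 1, their algorithm run for $K_0\le K$ episodes has regret $\widetilde O(d^2H^2\sqrt{K_0})$ with probability at least $1-1/T$, provided $K_0H$ is sufficiently large. The same bound then holds in expectation.

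All its policies can be recomputed from the stored trajectories, together with one bit per transition recording the sub-sampling decision. This takes $O(dH)$ bits per episode.

Let $K_0\le K$ be the largest number of episodes that fit in $M$ bits. If $K_0$ is zero or $K_0H$ is bounded by a constant, the trivial regret bound $HK$ suffices. Otherwise, run their algorithm for $K_0$ episodes. In each later episode, play a uniformly random one of $\pi^1,\dots,\pi^{K_0}$. The expected regret is

$$\frac K{K_0}\,\mathbb E[\operatorname{Regret}(K_0)]=\widetilde O\Big(\frac{d^2H^2K}{\sqrt{K_0}}\Big).$$

Since $K_0=\Omega(\min\{K,M/(dH)\})$, the claim follows. ∎
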